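# Exact Sampling Cost of Chatterjee's Rank Correlation and Feature Screening via Lag Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how much of a data set must be read in order to recover its full-sample Chatterjee's rank correlation. Bandit screening methods assume that a small subsample suffices, although subsampling destroys most of the adjacent pairs that define the coefficient. We determine the cost, including its leading constant, without smoothness assumptions. For $n$ independent rows and accuracy $\varepsilon\to0$ polynomially above $n^{-1/2}$, the necessary and sufficient number of rows is $(1+o(1))\,n\log(1/\varepsilon)/\log n$. For an arbitrary fixed data set it is $(1+o(1))\,n\log(1/\varepsilon^2)/\log(n/\varepsilon^2)$. An explicit signed combination of lagged rank differences attains both costs, and no adaptive procedure does better, even if it knows the whole response. We then find the exact fraction of an ultrahigh-dimensional design matrix needed to reproduce full-sample screening, with and without adaptivity. The same estimator tests $k$-alternating functions from $O(k/\log k)$ samples, matching a known lower bound.

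**Keywords:** Subsampling; Sure independence screening; Chatterjee's rank; Query complexity

## 1 Introduction

When both the sample size $n$ and the number of features $p$ are large, even one pass through the design matrix is expensive. Marginal screening (Fan and Lv, 2008; Li et al., 2012) requires such a pass. Ouyang et al. (2026) proposed CR-SIS, which ranks features by the coefficient $\xi_n$ of Chatterjee (2021). They also proposed BanditCR-SIS, which imitates this ranking on growing subsamples at a stated cost of $O(\sqrt n\log(n)p+n\log n)$.

The bandit formulation treats a subsample coefficient as a noisy reading of the full-sample one. This is justified for Kendall's correlation, an average over all pairs, which $O(\varepsilon^{-2})$ random rows determine to accuracy $\varepsilon$. Chatterjee's coefficient averages over *adjacent* pairs, and a subsample does not reveal which of its pairs were adjacent. In this paper we ask how many rows are needed to know $\xi_n$.

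Earlier work on this coefficient has other targets. Lin and Han (2022) derived its limit law, and Dette and Kroll (2023) estimated that law by subsampling. Lin and Han (2023) and Ngou et al. (2026) averaged over several neighbors to improve inference on the population coefficient. Without regularity, that population quantity cannot be estimated uniformly (Bücher and Dette, 2024). To our knowledge, no assumption-free way of recovering $\xi_n$ from $o(n)$ rows was known.

The closest results concern counting unseen classes (Good and Toulmin, 1956; Orlitsky et al., 2016; Wu and Yang, 2018). When a fixed fraction $q<1/2$ is observed, Polyanskiy and Wu (2019) found the optimal error up to logarithms. It is $n^{-q}$ for Fisher's species problem and $n^{-q/(2-2q)}$ for the number of colors in an urn. Our lower bound adapts their analytic method and that of Polyanskiy et al. (2017). Their estimators sum over classes whose members can be recognized, and so do not apply to $\xi_n$. The same obstacle arises in testing whether a Boolean function on the line alternates at most $k$ times. For that problem, Ferreira Pinto and Harms (2023) left open the gap between $\Omega(k/\log k)$ samples (Blais et al., 2021) and the $O(k)$ obtained by learning.

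Our contributions are as follows. First, we construct an estimator of $\xi_n$ that attains the exponents of the two counting problems and remains optimal when the sampling fraction vanishes. Second, we prove matching lower bounds for adaptive procedures that know the response. Third, we determine the cost of reproducing CR-SIS, and show that two rounds achieve all that a bandit strategy can. Finally, we close the gap for $k$-alternating functions.

Section 2 formulates the problem, Section 3 describes the method, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2 Preliminaries

### 2.1 Chatterjee's Rank Correlation

Sort the pairs $(x_i,y_i)_{i\le n}$, assumed to have no ties, by $x$. Let $r_i$ be the rank of the $i$th response in this order. Then
$$\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1}-r_i|.$$
For a finite sequence $v$, let $V_h(v)=\sum_i|v_{i+h+1}-v_i|$, the sum over pairs with exactly $h$ terms between them. With $v_i=r_i/n$, put $S_h=V_h(v)/n\in[0,1]$. Thus $\xi_n=1-3S_0+O(n^{-2})$.

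For an $n\times p$ design, let $\mathcal T_d$ index the $d$ columns with the largest coefficients. The *gap* is the difference between the $d$th and $(d+1)$th largest. The utility used by CR-SIS equals $\xi_n/6+O(1/n)$. Hence CR-SIS with model size $d$ returns $\mathcal T_d$ whenever the gap is much larger than $1/n$.

### 2.2 The Reading Problem

We study two settings, indexed by a number $b$.

- *Random setting* ($b=0$). The rows are i.i.d. from an unknown law with continuous margins, which may depend on $n$.
- *Fixed setting* ($b=1/2$). The data are arbitrary, without ties.

A randomized procedure receives $y$ for free and reads predictor entries one at a time. Its *budget* bounds the number of entries read on every input. It is *one-round* if the entries read depend only on $y$ and its random seed. An *adaptive* procedure has no such restriction.

Let $m_b(n,\varepsilon)$ be the smallest budget with which $\xi_n$ can be estimated within $\varepsilon$, with probability at least $3/4$, throughout setting $b$.

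A screening procedure outputs $d$ indices. It *fails* if the gap is at least $\varepsilon$ and the output is not $\mathcal T_d$. Let $\mathcal R_b(B)$ be the smallest worst-case failure probability with budget $B$, within the class of procedures considered.

Throughout, $L=\log n$, $\ell=\log(1/\varepsilon)$, and
$$q_b(N)=\frac{\ell}{(1-b)\log N+2b\ell}.$$
We write $\mathrm{Bin}(k;h,q)$ and $\mathrm{Poi}(h;v)$ for binomial and Poisson probabilities.

## 3 Method

### 3.1 Lag Extrapolation

Keep each row independently with probability $q$. Let $v_I$ be the retained subsequence of $v$, and let $T_k=V_k(v_I)/(q^2n)$. A pair survives with probability $q^2$, and the terms between its members are thinned binomially. Therefore
$$\mathbb E(T_k\mid\text{data})=\sum_{h\ge k}\mathrm{Bin}(k;h,q)\,S_h.\tag{1}$$
Identities of this kind are standard in trace reconstruction (Nazarov and Peres, 2017).

The ordinary subsample coefficient uses only $T_0$, so it measures $S_h$ at lags of order $1/q$. To isolate $S_0$ we combine several lags with the weights
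$$g_k=\sum_{j=0}^k\binom kj\Big(1-\frac\eta q\Big)^{k-j}\Big(-\frac{1-\eta}q\Big)^j\,\mathbb P\{\mathrm{Poisson}(A)\ge j+3\}.\tag{2}$$
Apart from the damping parameter $\eta$, this is inclusion–exclusion for the event that no row lies between a pair, stopped at a Poisson order. The idea of random truncation comes from Orlitsky et al. (2016), who applied it to the Good–Toulmin series.

**Algorithm 1 (Lag extrapolation)**

*Input:* accuracy $\varepsilon$, confidence parameter $t\ge1$, slack $\zeta>0$.

1. Put $q_*=q_b(n/t)$, and set $q=(1+3\zeta)q_*$, $\eta=\zeta q_*$, $A=(1+\zeta)\ell/(1-b)$ and $K=\lceil2L/\zeta\rceil$.
2. Keep each row independently with probability $q$, and sort the retained rows by $x$.
3. Let $\widehat v$ list their response ranks within the subsample, divided by $qn$. Put $\widehat T_k=V_k(\widehat v)/(q^2n)$.

*Output:* $\widehat\xi=1-3\sum_{k=0}^Kg_k\widehat T_k$.

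Once the weights are tabulated, a subsample of $m$ rows takes $O(m\log n)$ arithmetic operations.

### 3.2 A Two-Round Screening Method

One-round screening applies Algorithm 1 with $t=\log p$ to every column, using one common subsample, and returns the $d$ largest estimates. As in median elimination (Even-Dar et al., 2006), adaptivity removes the need for all $p$ estimates to be accurate at once.

**Algorithm 2 (Two-round screening)**

1. Apply Algorithm 1 with $t=1$ to every column, using one common subsample.
2. Read in full the $d+\lceil p/n\rceil$ columns with the largest estimates.

*Output:* the $d$ of these columns with the largest $\xi_n$.

## 4 Theoretical Analysis

Fix $\rho\in(0,1)$. Our conditions restrict only the sizes of the parameters.

**Condition.**

(1) $t\ge1$ and $n\varepsilon^2\ge t\,n^\rho$.

(2) $p\ge n^2$, $1\le d\le n$, and $n\varepsilon^2\ge n^\rho\log p$.

Unless stated otherwise, limits are taken as $\varepsilon\to0$, uniformly over the remaining parameters allowed by the conditions. The bounds therefore also cover a small fixed $\varepsilon$ with arbitrarily large $n$.

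**Theorem 1 (Accuracy).** *Assume Condition (1), fix $0<\zeta\le\rho/12$, and let $\varepsilon$ be sufficiently small. Then Algorithm 1 satisfies*
$$\mathbb P\big(|\widehat\xi-\xi_n|>\varepsilon/3\ \big|\ \text{data}\big)\le n^{-3t}.$$
*In the fixed setting this holds for all data. In the random setting it holds outside an event of probability at most $4\exp(-2n\varepsilon^2/L^3)$.*

The next theorem shows that the sampling fraction of Algorithm 1 cannot be improved.

**Theorem 2 (Cost of one coefficient).** *Under Condition (1) with $t=1$,*
$$m_0(n,\varepsilon)\sim n\,\frac{\log(1/\varepsilon)}{\log n},\qquad m_{1/2}(n,\varepsilon)\sim n\,\frac{\log(1/\varepsilon^2)}{\log(n/\varepsilon^2)}.$$
*If instead $n\to\infty$ and $\varepsilon\sqrt n\to0$, then $m_b(n,\varepsilon)\sim n$ in both settings.*

At a small constant accuracy the cost is thus of order $n/\log n$. For $\varepsilon=n^{-\kappa}$, the required fraction rises to one half as $\kappa\uparrow1/2$ and then jumps to one. We next turn to screening.

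**Theorem 3 (Cost of screening).** *Assume Condition (2). Put $q_*=q_b(n)$ for adaptive procedures and $q_*=q_b(n/\log p)$ for one-round procedures. For each class and each fixed $\alpha>0$,*
$$\mathcal R_b(\alpha q_*np)\to0\quad\text{if }\alpha>1,\qquad\liminf\mathcal R_b(\alpha q_*np)\ge1-\alpha\quad\text{if }\alpha<1.$$
*The upper bounds are attained by the methods of Section 3.2.*

**Corollary 1 (Critical fractions).** *Let $d\le n$, $\varepsilon=n^{-\kappa}$ and $\log p\sim n^\gamma$, where $\kappa,\gamma>0$ and $\gamma+2\kappa<1$. The critical fraction of the design matrix for reproducing CR-SIS with probability tending to one is as follows.*

| | One round | Adaptive |
|---|---|---|
| Random setting | $\kappa/(1-\gamma)$ | $\kappa$ |
| Fixed setting | $2\kappa/(1-\gamma+2\kappa)$ | $2\kappa/(1+2\kappa)$ |

Theorem 3 has two consequences for bandit screening. First, adaptivity removes the effect of $p$ on the critical fraction, and gains nothing more. Second, any procedure reading $o(np/\log n)$ entries has worst-case failure probability tending to one. This includes any procedure with the cost stated for BanditCR-SIS. The target here is the output of CR-SIS, whereas the sure screening theorem of Ouyang et al. (2026) concerns a population active set under additional conditions.

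The estimator also applies to observed labels in place of ranks. Call $f:\mathbb R\to\{0,1\}$ *$k$-alternating* if it changes value at most $k$ times.

**Corollary 2 (Testing alternations).** *Fix $\delta\in(0,1)$, and let the law of $X$ and the measurable function $f$ be unknown. With $O_\delta(k/\log k)$ independent samples $(X,f(X))$, one can distinguish the following cases with probability at least $3/4$: either $f$ is $k$-alternating, or $\mathbb P\{f(X)\ne f_1(X)\}\ge\delta$ for every $k$-alternating $f_1$.*

For small $\delta$, this matches the $\Omega(k/\log k)$ lower bound of Blais et al. (2021).

## 5 Conclusion

Chatterjee's rank correlation can be recovered from a vanishing fraction of the data without smoothness assumptions, but the saving is at most logarithmic. We have found the exact first-order cost for one coefficient and for screening.

The results are asymptotic, and we make no claim about performance at moderate $n$. The window $\varepsilon=n^{-1/2+o(1)}$ is not fully resolved. In our least favorable designs every feature is marginally dependent on the response, so screening may be cheaper if inactive features are known to be exactly independent of it.

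## Supplementary Material

Constants $C$ depend only on $\rho$ and $\zeta$, and $\varepsilon$ is taken sufficiently small. We use the inequalities of Hoeffding, McDiarmid and Dvoretzky–Kiefer–Wolfowitz (DKW) in their standard forms.

Write $N=n/t$, $q_*=q_b(N)$, $\eta=\zeta q_*$ and $\theta=1-\eta$. Condition (1) gives $N\ge n^\rho$ and $(1-\rho)\log N\ge2\ell$. Hence
$$\frac\ell L\le q_*\le\frac1{2+\rho},\qquad\frac{\ell}{(1-b)q_*}=\log N+\frac{2b\ell}{1-b}.\tag{3}$$

### S1 Proof of Theorem 1

**Lemma 1.** *The weights of Algorithm 1 have the following properties.*

*(i) $|g_k|\le C\varepsilon N^{1/2-\zeta/4}e^{-\zeta k/2}$ for all $k\ge0$.*

*(ii) $\sum_k\mathrm{Bin}(k;h,q)g_k=\mathbb I_{\{h=0\}}+\theta^he_h$, where $\sum_{h\ge0}|e_h|\le CAe^{-A/2}$.*

*(iii) The function $H(s)=\sum_h\theta^he_h\,\mathrm{Bin}(h;n-2,s)$ satisfies $(n-1)\int_0^1|H(s)|\,ds\le CA^2e^{-A}+o(\varepsilon)$.*

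*Proof.* We use a Cauchy kernel with an exponential factor, as in Carleman's classical continuation formulas:
$$\Lambda(u)=\frac{e^{A(u-1)}}{2\pi\mathrm i\,u^3(u-1)}.$$
Let $\int_{(a)}$ denote integration upward along $\operatorname{Re}u=a$. For $a>1$, expand $(u-1)^{-1}$ in powers of $1/u$ and use $(2\pi\mathrm i)^{-1}\int_{(a)}e^{Au}u^{-r-1}du=A^r/r!$. This gives $\int_{(a)}u^{-j}\Lambda(u)\,du=\mathbb P\{\mathrm{Poisson}(A)\ge j+3\}$. By (2),
$$g_k=\int_{(a)}w(u)^k\Lambda(u)\,du,\qquad w(u)=\Big(1-\frac\eta q\Big)\Big(1-\frac{\theta}{(q-\eta)u}\Big).$$

(i) Take $a=1/\{2(q-\eta)\}$. By (3), $a\ge(1+\rho/2)/(1+\rho/6)>1$. On this line $|u-2a\theta|\le|u|$, so $|w(u)|\le1-\eta/q\le e^{-\zeta/2}$. Also $\int_{(a)}|\Lambda|\,|du|\le Ce^{A(a-1)}$, and by (3),
$$A(a-1)=\frac{1+\zeta}{1+2\zeta}\Big(\frac{\log N}2+\frac{b\ell}{1-b}\Big)-A\le\Big(\frac12-\frac\zeta4\Big)\log N-\ell.$$

(ii) Since $1-q+qw(u)=\theta(1-1/u)$, the binomial average equals $\theta^h\int_{(a)}(1-1/u)^h\Lambda(u)\,du$. Move the line across the pole at $u=1$, which contributes $\mathbb I_{\{h=0\}}$. This proves the identity, with
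$$e_h=\int_{(a)}(1-1/u)^h\Lambda(u)\,du\qquad\text{for every }a\in(0,1).\tag{4}$$
For $a=1/2+1/A\le3/4$ we have $|1-1/u|^2=1-2/(A|u|^2)$, so $\sum_h|1-1/u|^h\le A|u|^2$. Consequently
$$\sum_h|e_h|\le Ae^{1-A/2}\int_{(a)}\frac{|du|}{|u||u-1|}\le CAe^{-A/2}.$$

(iii) For $s>1/A$, part (ii) gives $|H(s)|\le C(1-\eta s)^{n-2}\le Ce^{-n/(CL^2)}$. This range contributes $o(\varepsilon)$.

For $s\le1/A$, use (4) with $a=1/A$ to write
$$H(s)=\int_{(a)}\{\eta(1-s)+\theta(1-s/u)\}^{n-2}\Lambda(u)\,du.$$
Here $|1-s/u|^2=1-s(2a-s)/|u|^2\le1-s/(A|u|^2)$. As $\theta\ge1/2$, the expression in braces has modulus at most $1-s/(4A|u|^2)$. Integrating first in $s$ yields
$$(n-1)\int_0^{1/A}|H(s)|\,ds\le4Ae^{1-A}\int_{(a)}\frac{|du|}{|u||u-1|}\le CA^2e^{-A}.\qquad\blacksquare$$

*Sampling error.* Condition on the data and put $\tau=3tL$. By Hoeffding's inequality, except with probability $2ne^{-2\tau}$, each entry of $\widehat v$ is within $q^{-1}\sqrt{\tau/n}$ of the corresponding entry of $v_I$. Then $|\widehat T_k-T_k|\le2q^{-3}\sqrt{\tau/n}$ for all $k$.

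Deleting one term from a sequence in $[0,1]$ removes at most $k+2$ summands of $V_k$ and creates at most $k+1$. It therefore changes $V_k$ by at most $k+2$. By McDiarmid's inequality, except with probability $2(K+1)e^{-2\tau}$,
$$|T_k-\mathbb ET_k|\le(k+2)q^{-2}\sqrt{\tau/n}\qquad\text{for all }k\le K.$$
The exceptional probabilities total at most $n^{-3t}$. Outside these events, Lemma 1(i) and $q\ge1/L$ give
$$\sum_{k\le K}|g_k|\,|\widehat T_k-\mathbb ET_k|\le C\varepsilon N^{-\zeta/4}L^{7/2}=o(\varepsilon).$$
Since $T_k\le q^{-2}$, we also have $\sum_{k>K}|g_k|\mathbb ET_k\le C\varepsilon N^{1/2}L^2/n=o(\varepsilon)$. By (1) and Lemma 1(ii),
$$\sum_{k\le K}g_k\widehat T_k=S_0+\beta+o(\varepsilon),\qquad\beta=\sum_h\theta^he_hS_h.$$

*Bias in the fixed setting.* Here $A=2(1+\zeta)\ell$, so $|\beta|\le CAe^{-A/2}=o(\varepsilon)$.

*Bias in the random setting.* Let $F$ be the distribution function of $Y$. Define $S_h^*$ and $\beta^*$ by replacing each normalized rank with the corresponding $F(y_i)$. Put $\tau'=n\varepsilon^2/L^3$.

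By DKW, $|\beta-\beta^*|\le C\sqrt{\tau'/n}$ except with probability $2e^{-2\tau'}$. Replacing one row changes $\beta^*$ by at most
$$\frac2n\sum_h(h+2)\theta^h|e_h|\le\frac C{\eta n}\le\frac{CL}n.$$
Hence, except with total probability $4e^{-2\tau'}$, we have $|\beta-\mathbb E\beta^*|\le CL\sqrt{\tau'/n}=o(\varepsilon)$.

We may assume that $X$ is uniform on $[0,1]$. Then
$$\mathbb ES_h^*=(n-1)\,\mathbb E\big[|F(Y_1)-F(Y_2)|\,\mathbb I_{\{X_2>X_1\}}\mathrm{Bin}(h;n-2,X_2-X_1)\big].$$
The density of $X_2-X_1$ is at most one, so $|\mathbb E\beta^*|\le(n-1)\int_0^1|H|$. Since $A=(1+\zeta)\ell$, Lemma 1(iii) shows that this is $o(\varepsilon)$.

In both settings $\widehat\xi-\xi_n=o(\varepsilon)$ outside the stated events. $\blacksquare$

### S2 Least Favorable Designs

In Sections S2–S4, the lower bounds use a fixed $\zeta\in(0,1/12]$ and the new values
$$q=(1-3\zeta)q_*,\qquad A=\frac{(1-\zeta)\ell}{1-b},\qquad m_*=\big\lfloor(1-4\zeta)q_*n/2\big\rfloor.$$
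For a sequence $\nu$, write $(Q\nu)_k=\sum_h\mathrm{Bin}(k;h,q)\nu_h$.

**Lemma 2.** *There are nonnegative sequences $(\pi_h)_{h\ge1}$ and $(\pi'_h)_{h\ge1}$ with the following properties.*

*(i) $\pi_h,\pi'_h\le8\theta^h$, $\sum h\pi_h=1$, and $|\sum h\pi'_h-1|\le\varepsilon$.*

*(ii) $G=\sum(\pi_h-\pi'_h)$ satisfies $G/\varepsilon\to\infty$.*

*(iii) $n\sum_{k\ge1}(Q\pi'-Q\pi)_k^2/(Q\pi)_k=o(t)$.*

*(iv) If $b=0$, each sequence has the form $\int\mathrm{Poi}(h;v)\,\mu(dv)$ for a finite positive measure $\mu$ on $(0,\infty)$.*

*Proof.* On $\operatorname{Re}\sigma>0$, define $f(\sigma)=\sigma^4(1+\sigma)^{-6}e^{-A/\sigma}$. Since $|1+\sigma|\ge\max(1,|\sigma|)$, differentiation gives
$$|f(\sigma)|\le e^{-A\operatorname{Re}(1/\sigma)},\qquad|f^{(j)}(\sigma)|\le\frac{CA^2}{|1+\sigma|^2}\,e^{-A\operatorname{Re}(1/\sigma)}\quad(j=0,1,2).\tag{5}$$
Apply the Paley–Wiener theorem to $f$ and $f''$. It shows that $f$ is the Laplace transform of a real function $\varphi$ with $\int_0^\infty(1+v^4)\varphi^2\le CA^4$. By Cauchy–Schwarz, $\int_0^\infty(1+v)|\varphi|\le CA^2$.

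Put $f_h=\int\mathrm{Poi}(h;v)\varphi(v)\,dv$, so that $\sum_{h\ge0}f_hz^h=f(1-z)$ for $|z|<1$. In this disc $\operatorname{Re}\{1/(1-z)\}>1/2$. Parseval's identity for the first two derivatives, together with (5), gives $\sum h^4f_h^2\le CA^4e^{-A}$. Hence $\sum h|f_h|\le CA^2e^{-A/2}$.

Define $\bar f_h=\int\mathrm{Poi}(h;v)|\varphi(v)|\,dv$ if $b=0$, and $\bar f_h=|f_h|$ if $b=1/2$. In both cases $|f_h|\le\bar f_h$, and $\sum h\bar f_h\le M:=C_0A^2e^{-bA}$ for an absolute constant $C_0\ge1$. For $h\ge1$, set
$$\pi_h=\frac{\theta^h}Z\Big(\frac{\bar f_h}M+\eta^2\Big),\qquad\pi'_h=\pi_h+\frac{\theta^hf_h}{ZM},$$
where $Z$ is chosen so that $\sum h\pi_h=1$. Since $\eta^2\sum h\theta^h=\theta$, we have $1/2\le Z\le2$. Thus $0\le\pi'_h\le2\pi_h\le8\theta^h$. Moreover,
$$\sum h\pi'_h-1=-\frac{\theta f'(\eta)}{ZM},\qquad G=\frac{f(1)-f(\eta)}{ZM}.$$
Now $f(1)=e^{-A}/64$ and $\eta\le1/24$. By (5), the first quantity is $O(e^{-23A})$, while $G\ge\varepsilon^{1-\zeta}/(C\ell^2)$. This proves (i) and (ii).

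For (iii), put $\tilde q=\eta+\theta q\le(1-2\zeta)q_*$ and $\varrho=\tilde q/(\theta q)$. Applying $Q$ substitutes $1-q+qw$ for $z$ in a generating function, and the term $h=0$ affects only $k=0$. The sequences $\theta^hf_h$ and $\theta^h$ are therefore sent to the coefficients of $f(\tilde q(1-w/\varrho))$ and $1/\{\tilde q(1-w/\varrho)\}$.

By (5), the first of these functions is bounded by $e^{-A/(2\tilde q)}$ on $|w|<\varrho$. Using Cauchy's estimate for it, we obtain for $k\ge1$
$$|(Q\pi'-Q\pi)_k|\le\frac{e^{-A/(2\tilde q)}}{ZM}\varrho^{-k},\qquad(Q\pi)_k\ge\frac{\eta^2}Z\varrho^{-k}.$$
Also $\sum_{k\ge1}\varrho^{-k}\le1/\eta$, and (3) gives $A/\tilde q\ge2bA+(1+\zeta)\log N$. The expression in (iii) is thus at most
$$Cn\eta^{-3}e^{2bA-A/\tilde q}\le CL^3N^{-\zeta}t=o(t).$$

Finally, (iv) follows from $|\varphi|+\varphi\ge0$ and the identities
$$\theta^h\mathrm{Poi}(h;v)=e^{-\eta v}\mathrm{Poi}(h;\theta v),\qquad\theta^{h+1}=\int_0^\infty\mathrm{Poi}(h;v)e^{-\eta v/\theta}dv.\qquad\blacksquare$$

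*Construction of the data.* Let $y_1,\dots,y_n$ be independent and uniform on $[0,1]$. Row $i$ has *class* $\mathbb I_{\{y_i>1/2\}}$, and $n_c$ is the size of class $c$. A *cell* is the part of one column that lies in the rows of one class. Each cell is assigned a type $\nu\in\{\pi,\pi'\}$.

Put $\lambda=(1/2+3\varepsilon)n$. For each cell, generate clusters as follows, independently of $y$ and of the other cells.

- If $b=1/2$, take $\mathrm{Poisson}(\lambda\nu_h)$ clusters of size $h$, independently for each $h\ge1$. Each emits its $h$ points at independent uniform times in $[0,1]$.
- If $b=0$, let $\mu$ represent $\nu$ as in Lemma 2(iv). Draw cluster weights from a Poisson process with intensity $\lambda\mu$. A cluster of weight $v$ emits points according to a Poisson process of rate $v$ on $(0,\infty)$.

In both cases, the numbers of clusters emitting $h\ge1$ points by time $1$ are independent $\mathrm{Poisson}(\lambda\nu_h)$ variables. Given these numbers, the emission times in $[0,1]$ are independent and uniform.

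Give each cluster an independent uniform location in $[0,1]$. The value of a point is its cluster's location plus an independent uniform variable on $[0,e^{-n}]$. Fill the cell, in row order, with the first $n_c$ values emitted. If fewer exist, fill the whole cell with independent uniform values instead.

There are almost surely no ties. For $b=0$, conditionally on all weights and locations, the rows are i.i.d. with continuous margins. Any guarantee valid throughout setting $b$ therefore holds under this construction.

Given $y$, the cells are independent and each is exchangeable. The law of a procedure's transcript is thus unchanged if its $i$th new query in a cell is answered with the $i$th entry of that cell. We use this convention for events determined by the transcript.

Let $O$ denote the ordered list of values that a cell's clusters emit by time $q$. Put
$$\xi^\circ=\frac12-\frac\lambda n\sum_h\pi_h,\qquad\varsigma=C\exp\Big(-\frac{n\varepsilon^2}{CL^5}\Big).$$

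**Lemma 3.** *The laws of $O$ under the two types satisfy $1+\chi^2(O_{\pi'}\|O_\pi)\le e^{o(t)}$. Moreover, for each column, the following hold except with probability $\varsigma$.*

*(i) The first $m_*$ entries of each of its cells are the first $m_*$ terms of that cell's list $O$.*

*(ii) If both cells have type $\pi$, then $|\xi_n-\xi^\circ|\le C\varepsilon$. If exactly one has type $\pi'$, then $\xi_n\ge\xi^\circ+G/4-C\varepsilon$.*

*Proof.* The numbers of clusters emitting $k\ge1$ points by time $q$ are independent Poisson variables with means $\lambda(Q\nu)_k$. Given these numbers, the law of $O$ does not depend on $\nu$. For Poisson laws with means $a'$ and $a$, we have $1+\chi^2=\exp\{(a'-a)^2/a\}$. The first assertion follows from Lemma 2(iii).

In one cell, let $W$ and $W_q$ count the points emitted by times $1$ and $q$, and let $D$ count the clusters that emit by time $1$. Each is a sum over a Poisson process, to which a cluster with $h$ points contributes at most $h$. If $U$ is any of the three and $|s|\le\eta/2$, then
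$$\log\mathbb Ee^{s(U-\mathbb EU)}\le\lambda s^2\sum_h\nu_hh^2e^{|s|h}\le Cns^2\eta^{-3}.$$
By Chernoff's bound, each is within $\varepsilon n/L$ of its mean, except with a probability of the form $\varsigma$. Up to a similar event, $|n_c-n/2|\le\varepsilon n$. Lemma 2(i) and (3) now give
$$0\le W-n_c\le6\varepsilon n,\qquad W_q\ge qn/2-\varepsilon n/L\ge m_*.$$
This proves (i). It also shows that the number $D_c$ of clusters represented in the cell of class $c$ is within $7\varepsilon n$ of $\lambda\sum_h\nu_h$.

Except with probability $2n^2e^{-n}$, the represented clusters occupy disjoint intervals. The number $R$ of class changes along the sorted column then equals the number of class changes along the sorted locations. Given $D_0$ and $D_1$, the latter has mean
$$\psi(D_0,D_1)=\frac{2D_0D_1}{D_0+D_1},$$
and moving one location changes it by at most two.

Given the column and the classes, the responses are independent and uniform on their half intervals. The mean distance between two of them is $1/6$ within a class and $1/2$ between classes. The sum of adjacent response distances thus has conditional mean $(n-1)/6+R/3$, and one response changes it by at most one.

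Apply McDiarmid's inequality to these two quantities, and DKW to pass from responses to ranks. Except with probability $Ce^{-n\varepsilon^2/C}$,
$$\xi_n=\tfrac12-\psi(D_0,D_1)/n+O(\varepsilon).$$
The function $\psi$ is homogeneous of degree one and $2$-Lipschitz in each argument. With $a=\sum\pi_h\ge G$, we have $\psi(a,a)=a$ and
$$\psi(a,a)-\psi(a,a-G)=\frac{aG}{2a-G}\ge\frac G2.$$
Since $\lambda\ge n/2$, this proves (ii). $\blacksquare$

### S3 Proof of Theorem 2

*Upper bound.* Run Algorithm 1 with $t=1$, and abort if more than $(1+4\zeta)q_*n$ rows are selected. By Chebyshev's inequality, aborting has probability $o(1)$. Apply Theorem 1 and let $\zeta\downarrow0$.

*Lower bound.* Take $t=1$, and call a cell *light* if it is read at most $m_*$ times. An event of the transcript on which a given cell is light is determined by $y$, the seed, the other cells, and the first $m_*$ entries of that cell. By Lemma 3, these entries can be replaced by terms of $O$ with error probability $\varsigma$. The list $O$ is independent of $y$, the seed and the other cells, and its two laws are at total variation distance $o(1)$. We conclude:

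$(*)$ *Changing the type of a cell changes by $o(1)$ the probability of any transcript event on which that cell is light.*

Suppose that budget $2m_*$ suffices. Let $\mathbb P$ give both cells type $\pi$, and let $\mathbb P_c$ change cell $c$ to type $\pi'$. Let $E_c$ be the event that cell $c$ is light and the output is at most $\xi^\circ+G/8$.

Some cell is always light. Lemma 3(ii) and $G/\varepsilon\to\infty$ therefore give $\mathbb P(E_0)+\mathbb P(E_1)\ge3/4-o(1)$. By $(*)$, $\mathbb P_c(E_c)\ge3/8-o(1)$ for some $c$. Under $\mathbb P_c$, the event $E_c$ implies an error greater than $\varepsilon$, outside probability $o(1)$. This contradicts the allowed error probability of $1/4$. Hence $m_b(n,\varepsilon)>2m_*$, and we let $\zeta\downarrow0$.

*The case $\varepsilon\sqrt n\to0$.* Let $X$ and $Y$ be independent and uniform, and consider a budget of at most $(1-\zeta)n$. By adding queries, we may assume that exactly $u=\lceil\zeta n\rceil$ entries remain unread. Given the transcript, these entries are independent and uniform.

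Call the $\lfloor u/3\rfloor$ unread rows with the smallest responses *low*, and the $\lfloor u/3\rfloor$ with the largest responses *high*. Their positions in the sorted column are uniformly distributed. Cut the sorted column into blocks of four. Call a block *good* if its pattern is (low, low, high, high) or (low, high, low, high).

The block indicators have means tending to $2(\zeta/3)^4$ and covariances $O(1/n)$. With probability tending to one there are therefore $J\ge n/C$ good blocks.

Condition on everything except the order of the two middle rows in each good block. These orders are independent fair coins, and their effects on $\xi_n$ add. If $r,r'$ are the low ranks and $s,s'$ the high ranks in a block, its coin changes the sum of adjacent rank distances by
$$2\{\min(s,s')-\max(r,r')\}\ge2u/3.$$
It thus changes $\xi_n$ by at least $2\zeta/n$.

Erdős (1945) proved that a sum of $J$ independent fair two-valued variables, each with span at least $\Delta$, lies in any open interval of length $\Delta$ with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le J^{-1/2}$. The success probability is therefore at most $C(1+n\varepsilon)/\sqrt n+o(1)\to0$. $\blacksquare$

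### S4 Proof of Theorem 3 and Corollary 1

By Condition (2), $p\exp(-2n\varepsilon^2/L^3)\to0$ and $p\varsigma\to0$. The data events in Theorem 1 and Lemma 3 therefore hold for all columns simultaneously, with probability tending to one.

*Upper bounds.* Choose $\zeta\le\rho/12$ with $1+5\zeta<\alpha$, and cap the subsample as in Section S3. Condition on data for which Theorem 1 applies to every column. Call a column *bad* if its estimation error exceeds $\varepsilon/3$.

With $t=\log p$, some column is bad with probability at most $pn^{-3\log p}\to0$. This proves the one-round bound.

With $t=1$, some column of $\mathcal T_d$ is bad with probability at most $dn^{-3}$. By Markov's inequality, more than $p/n$ columns are bad with probability at most $n^{-2}$. Suppose that neither event occurs and that the gap is at least $\varepsilon$. Any column ranked above a member of $\mathcal T_d$ is then in $\mathcal T_d$ or bad, so Algorithm 2 returns $\mathcal T_d$. Its second round reads at most $3p=o(q_*np)$ entries.

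*Lower bounds.* Let $d-1$ columns equal $y$, so that their coefficient is $1-3/(n+1)$. Construct the remaining $p'=p-d+1\sim p$ columns as in Section S2. Let $\mathbb P$ give every cell type $\pi$, and let $\mathbb P_{j,c}$ change cell $c$ of column $j$ to type $\pi'$.

Under $\mathbb P_{j,c}$, with probability tending to one, the gap is at least $\varepsilon$ and $j\in\mathcal T_d$. On every input, the fraction of the $2p'$ cells that are not light is at most
$$\frac{\alpha q_*np}{2p'(m_*+1)}\le\alpha'+o(1),\qquad\alpha'=\frac\alpha{1-4\zeta}.$$

*Adaptive procedures.* Take $t=1$. Let $E_{j,c}$ be the event that cell $(j,c)$ is light and $j$ is not selected. Only $d=o(p)$ columns are selected, so the average of $\mathbb P(E_{j,c})$ over cells is at least $1-\alpha'-o(1)$. By $(*)$, $\mathbb P_{j,c}(E_{j,c})\ge1-\alpha'-o(1)$ for some cell.

*One-round procedures.* Take $t=\log p$. The light cells now depend only on $y$ and the seed. Modify the run by answering queries in every light cell from its list $O$, padded with zeros if necessary. By Lemma 3(i), this changes the output with probability at most $p\varsigma$.

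Let $F_{j,c}$ be the event that cell $(j,c)$ is light and the modified run selects $j$. It depends on the clusters of that cell only through $O$. By Cauchy–Schwarz and Lemma 3,
$$\mathbb P_{j,c}(F_{j,c})^2\le p^{o(1)}\,\mathbb P(F_{j,c}).$$
At most $2d$ of these events occur at once, and $d\le\sqrt p$. Hence the average of $\mathbb P_{j,c}(F_{j,c})$ is at most $(p^{o(1)}d/p')^{1/2}\to0$. Adding the cells that are not light, we find a cell with $\mathbb P_{j,c}(j\text{ is selected})\le\alpha'+o(1)$.

For both classes, the worst-case failure probability is at least $1-\alpha'-o(1)$. Letting $\zeta\downarrow0$ proves Theorem 3. Corollary 1 follows by evaluating $q_b(n)$ and $q_b(n/\log p)$. $\blacksquare$

### S5 Proof of Corollary 2

Let $k'=\lfloor(1+\delta/4)k\rfloor$ and $n=\lceil C_1k/\delta^2\rceil$, with $C_1$ a large absolute constant. The $k'$-alternating functions have VC dimension $k'+1$. By uniform convergence, with probability at least $0.9$, every such function agreeing with $f$ on $n$ samples is within distance $\delta/2$ of $f$.

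If a function has more than $k$ alternations, flipping its constant piece of least probability removes at least one alternation and moves it by at most $1/k$. Every $k'$-alternating function is therefore within $\delta/4$ of a $k$-alternating one.

It follows that the $n$ sorted labels alternate at most $k$ times in the first case. In the second case they alternate more than $(1+\delta/4)k$ times, with probability at least $0.9$.

Let $v$ be the sorted label sequence, so that its number of alternations is $nS_0$. Break ties in $X$ at random, which amounts to giving $X$ a continuous law. The proof in Section S1 applies with the labels in place of $F(y_i)$, omitting the two rank approximations. Take $b=0$, $t=1$, $\rho=1/2$, $\zeta=1/24$, and a sufficiently small fixed $\varepsilon$ depending on $\delta$.

For large $k$, the statistic $\sum_{j\le K}g_jT_j$ then estimates $S_0$ with error less than $\delta k/(8n)$, with probability tending to one. This separates the two cases. Only the retained rows need to be drawn. After capping as in Section S3, there are $O_\delta(n/\log n)=O_\delta(k/\log k)$ of them. For bounded $k$, read all $n$ rows. $\blacksquare$
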